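\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bsq}{\vrule height .9ex width .8ex depth -.1ex}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\sU}{{\cal U}}
\newcommand{\sS}{{\cal S}}
\newcommand{\sH}{{\cal H}}
\newcommand{\sF}{{\cal F}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\bone}{{\mathbf 1}}
\allowdisplaybreaks

\begin{document}

\title{\Large State Complexity of $M_t/GI/N+GI$ Queues\\ and Their Fluid Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

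\begin{abstract}
Many-server queues with general service and patience times are usually described by measures that track elapsed or residual times. We ask how much of this state is needed, assuming a $C^3$ patience time distribution with unbounded support and a positive continuous service time density. We first identify a minimal fluid model, which tracks residual sojourn times. We then consider the $M_t/GI/N+GI$ queue, started empty, on a fixed time interval. Let $S$ be the least number of states of a Markov chain, driven by the current arrival rate, that reproduces the number in system with mean error $N^\gamma$ for all arrival rate functions below a fixed multiple of $N$. If the patience hazard rate is not constant over the attainable waiting times and the service time distribution is $C^3$, then $\log S$ has exact order $N^{(1-\gamma)/3}$ for $2/5<\gamma<1$. Thus accuracy $\sqrt N$ costs $\exp(\Theta(N^{1/6}))$ states. If patience times are exponential and $1/2<\gamma<1$, then $S$ is controlled by the metric entropy of the map from elapsed to residual service times, and $\log S$ has exact order $(\log N)^{5/2}$ for lognormal service times. For $1/2<\gamma<1$, polynomially many states suffice for every horizon and rate bound if and only if patience times are exponential and service times are matrix-exponential.
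\end{abstract}

{\it Keywords}: many-server queues with abandonment, time-dependent arrival rate, elapsed and residual times, minimal state, Markov chain approximation, metric entropy

\section{Introduction}\label{secIntro}

The $G_t/GI/N+GI$ queue is a standard model for call centers and other large service systems. It has $N$ servers, a time-varying arrival rate, and independent i.i.d.\ sequences of service and patience times. Service is first-come-first-served (FCFS) and non-idling, and a customer whose wait reaches the patience time abandons. We write $M_t$ in place of $G_t$ when arrivals are Poisson. General distributions matter in practice: the call center data in \cite{B05} show nearly lognormal service times and non-exponential patience times.

For such distributions the number in system is not a Markov process, and the state has to be enlarged. Whitt \cite{W06} and Liu and Whitt \cite{LW} used two-parameter functions that track elapsed service and waiting times. Kang and Ramanan \cite{KR}, building on \cite{KaR}, used a pair of measures for the same purpose, and Zu\~niga \cite{Zu} weakened their assumptions. Zhang \cite{Zh} used a pair of measures that track residual times. Kang and Pang \cite{KP} compared these fluid models. They proved that the models of \cite{W06} and \cite{KR} are equivalent, and found the conditions on the initial data under which those of \cite{Zu} and \cite{Zh} describe the same system. They also observed that different elapsed-time states can have the same residual-time state. Long and Zhang \cite{LZ} extended the residual-time model to time-varying arrivals and reduced both kinds of model to one convolution equation.

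A second line of work keeps the state finite-dimensional. It includes the Markovian service networks of \cite{MMR}, the birth-and-death approximation with state-dependent abandonment rates in \cite{W05}, and the phase-type approximations in \cite{CDV,PK}. Under critical loading with a constant arrival rate, phase-type service leads to a finite-dimensional diffusion limit even for general patience times \cite{DHT}.

The observation in \cite{KP} shows that a measure-valued state can contain redundant information. It raises the question of what the smallest adequate state is, and whether it can be as small as in the second line of work. We study this question under the regularity conditions in Assumption \ref{ass}. We are not aware of earlier lower bounds on the size of an arbitrary Markov approximation of this queue.

Our first result identifies the minimal fluid state (Theorem \ref{thm:min}). It is the {\it drain curve}, the future fluid content if arrivals were stopped now. The drain curve obeys a closed equation. For regular initial data, two states of the above fluid models produce the same fluid content under all future arrival rates if and only if their drain curves agree.

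Our main results measure the size of this state in the stochastic system. Consider the $M_t/GI/N+GI$ queue, started empty on $[0,T]$, with arrival rate $N\la(t)$ and $0\le\la\le\Lambda$. Let $S(N,\Delta)$ be the least number of states of a Markov chain, with transition rates depending on $t$ and $\la(t)$, that follows the number in system with mean error $\Delta$ for every such $\la$. If the patience hazard rate is not constant over the attainable waiting times and the service time distribution is $C^3$, then
\[
\log S(N,N^\gamma)\asymp N^{(1-\gamma)/3},\qquad 2/5<\gamma<1
\]
(Theorem \ref{thm:pat}). This range extends below $\gamma=1/2$, where a chain must reproduce the random fluctuations of the queue and not only its fluid limit. If patience times are exponential and $1/2<\gamma<1$, then $S$ is controlled by the metric entropy of the elapsed-to-residual map of \cite{KP}, and for lognormal service times
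\[
\log S(N,N^\gamma)\asymp(\log N)^{5/2}
\]
(Theorem \ref{thm:ser}). For $1/2<\gamma<1$, it follows that polynomially many states suffice for all $T$ and $\Lambda$ exactly when patience times are exponential and service times are matrix-exponential (Corollary \ref{cor:poly}).

These results reveal an asymmetry between service and patience times, although the measure-valued equations treat them alike. Lognormal service times are not of phase type, yet they cost only quasi-polynomially many states. Erlang patience times with two phases cost $\exp(\Theta(N^{1/6}))$ states at accuracy $\sqrt N$, even with exponential service, as soon as the fluid queue can become positive. The reason is that a FCFS queue stores past arrival rates and releases them later through abandonments. The same mechanism rules out any exact finite-dimensional fluid model whose state depends continuously on the arrival rate (Corollary \ref{cor:dim}).

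Several ideas in the proofs come from elsewhere. Identifying states by their response to future inputs is due to Nerode \cite{Ne}. Zames \cite{Za} measured the complexity of linear systems by metric entropy, and Hankel operators are the classical tool in that setting; see \cite{So} for a recent application to long memory. Our upper bound in Theorem \ref{thm:pat} uses an entropy estimate of Birman and Solomjak \cite{BS} and the dyadic merging scheme of Bentley and Saxe \cite{BeS}. The queueing arguments that determine the exponent are a family of arrival rates with the same flow into service (Section \ref{secLower}) and a uniform regularity bound for drain curves (Lemma \ref{lem:reg}).

\vspace{0.1in}
{\it Organization of the paper.} Section \ref{secFluid} introduces the minimal fluid model and relates it to the earlier ones. Section \ref{secMain} states the results on Markov models. Section \ref{secPre} contains three lemmas used in their proofs, which are given in Sections \ref{secPat} and \ref{secSer}.

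\vspace{0.1in}
{\it Notation.} We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_p$ for the $L^p$ norm, and $*$ for convolution, with functions extended by zero. The positive constants $c$ and $C$ may change from line to line. They may depend on the two distributions, on $T$ and $\Lambda$, and on fixed exponents, but not on $N$, $\Delta$ or $\la$. We write $a\asymp b$ if $cb\le a\le Cb$. The {\it $\delta$-entropy} of a set of functions is the logarithm of the least number of sets of $\|\cdot\|$-diameter at most $\delta$ that cover it.

\section{A fluid model tracking residual sojourn times}\label{secFluid}

Let $F$ and $G$ be the patience and service time distribution functions, with $F(0)=G(0)=0$, and let $\bar F=1-F$ and $\bar G=1-G$. Fix $T,\Lambda\in(0,\infty)$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
$F\in C^3[0,\infty)$ and $\bar F>0$ on $[0,\infty)$. The distribution $G$ has a density $g$ that is continuous and positive on $(0,\infty)$.
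\end{assumption}

Put $f=F'$ and $h=f/\bar F$. We allow $F\equiv0$, and count it as exponential with rate zero.

\subsection{The fluid model}

A customer who arrives at time $s$ and is offered service at time $b\in[s,\infty]$ is still present at time $r\ge s$ with probability
\[
k(s,b,r)\doteq\bar F(r\wedge b-s)\,\bar G((r-b)^+).
\]
Under FCFS, service is offered as soon as the earlier customers no longer fill the servers. This suggests the following definition.

\begin{definition}\label{def:FM}
Let $\Phi\ge0$ be continuous and non-increasing on $[t_0,T]$, let $\la\ge0$ be integrable, and put $E(t)=\int_{t_0}^t\la(s)ds$. A function $\Psi$ is a fluid model tracking residual sojourn times with the input data $(\Phi,\la)$ if there is a non-decreasing function $\beta$, with $\beta(s)\in[s,\infty]$, such that for $t_0\le t\le r\le T$,
\begin{gather}
\Psi_t(r)=\Phi(r)+\int_{t_0}^tk(s,\beta(s),r)\,dE(s),\label{psi}\\
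\Psi_t(r)\ge1\ \text{ if }r<\beta(t),\qquad\Psi_t(r)\le1\ \text{ if }r\ge\beta(t).\label{fcfs}
\end{gather}
We call $\Psi_t$ the drain curve at time $t$ and $X(t)\doteq\Psi_t(t)$ the total fluid content.
\end{definition}

The drain curve is a fluid analogue of the Kiefer--Wolfowitz vector \cite{KW}, enlarged to count the waiting customers. Residual virtual sojourn times were used for single-server queues with abandonment in \cite{JP}.

\subsection{Connection with the models tracking elapsed and residual times}

Consider the fluid models of \cite{W06,KR,Zu,Zh,LZ}. Let $\chi(t)$ be the waiting time at the head of the queue, and let $V(x)$ be the initial content in service with residual service time greater than $x$. If $\nu_0$ is the initial measure of elapsed service times, then, as in \cite[Section 3.1]{KP},
\begin{equation}\label{e2r}
V(x)=\int_{[0,\infty)}\frac{\bar G(x+y)}{\bar G(y)}\,\nu_0(dy).
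\end{equation}
Call an initial state {\it regular} if $V$ is continuous, $\chi(0)<\infty$, and the elapsed waiting times in the initial queue have a density. Write this density as $\bar F(x)\la(-x)$, which defines $\la$ on $[-\chi(0),0]$. For regular initial states all these models satisfy, for $t\ge0$,
\begin{equation}\label{old}
\begin{split}
Q(t)&=\int_{t-\chi(t)}^t\bar F(t-s)\la(s)\,ds=(X(t)-1)^+,\\
K(t)&=Q(0)+\int_0^t\la(s)\,ds-Q(t)-\int_0^t\int_{u-\chi(u)}^uf(u-s)\la(s)\,ds\,du,\\
X(t)&=Q(t)+V(t)+\int_0^t\bar G(t-b)\,dK(b);
\end{split}
\end{equation}
see \cite[Sections 2 and 3]{KP} and \cite[Sections 2 and 4]{LZ}. Here $Q$ is the content in queue and $K$ is the cumulative entry into service.

\begin{theorem}\label{thm:min}
$(i)$ For any input data there is a unique $\Psi$ satisfying Definition \ref{def:FM}. The curve $\Psi_t$ is the total fluid content on $[t,T]$ when arrivals are stopped at time $t$, and $(\Psi_s)_{s\ge t}$ is the fluid model with the input data $(\Psi_t,\la)$.

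$(ii)$ For two sets of input data, with $C$ depending only on $F$, $G$ and an upper bound on $T-t_0$,
\[
\sup_{t_0\le t\le r\le T}|\Psi_t(r)-\tilde\Psi_t(r)|\le C\big(\|\Phi-\tilde\Phi\|+\|E-\tilde E\|\big).
\]

$(iii)$ Each regular initial state determines a curve $\Phi$ on $[0,T]$ such that, for every arrival rate $\la$ on $[0,T]$, the function $X$ in \eqref{old} is the total fluid content for the input data $(\Phi,\la)$. Two regular states, of the same model or of different ones, give the same $X$ for all $\la$ if and only if they determine the same $\Phi$.
\end{theorem}

The proof rests on a Gronwall estimate, related to the contraction arguments in \cite{Zh,LZ}. We state it in a form that also covers the stochastic system. Let $E$ be non-decreasing and right-continuous with $E(t_0)=0$. Let $I(r)\subset[t_0,r]$ be empty or an interval containing $r$, depending measurably on $r$. Define
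\begin{equation}\label{flow}
\begin{aligned}
Q(r)&=\int_{I(r)}\bar F(r-s)\,dE(s),&\qquad\alpha(r)&=\int_{I(r)}f(r-s)\,dE(s),\\
K(r)&=E(r)-\int_{t_0}^r\alpha(u)\,du-Q(r),&B&=K-g*K.
\end{aligned}
\end{equation}
We call this a {\it $(p,q)$-flow}, for bounded measurable functions $p$ and $q$, if
\begin{equation}\label{idle}
B=(B+Q+p)\wedge q.
\end{equation}

\begin{lemma}\label{lem:stab}
For a $(p,q)$-flow and a $(\tilde p,\tilde q)$-flow, let $e=\|E-\tilde E\|+|p-\tilde p|+|q-\tilde q|$. Then
\[
|Q-\tilde Q|+|B-\tilde B|\le C(e+\varrho*e)\quad\text{on }[t_0,T],
\]
where $C$ and the integrable function $\varrho\ge0$ depend only on $F$, $G$ and an upper bound on $T-t_0$.
\end{lemma}

\noindent{\it Proof.} For any $v\in C^1[0,\infty)$ and any interval $J$,
\begin{equation}\label{nest}
\Big|\int_{I(r)\cap J}v(r-s)\,dE(s)-\int_{\tilde I(r)\cap J}v(r-s)\,d\tilde E(s)\Big|\le C_v\big(\|E-\tilde E\|+|Q(r)-\tilde Q(r)|\big).
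\end{equation}
Indeed, by integration by parts, replacing $\tilde E$ with $E$ changes the second integral, and also $\tilde Q(r)$, by at most $C_v\|E-\tilde E\|$. When $\tilde E=E$, the bound holds because $I(r)$ and $\tilde I(r)$ are nested and $|v|\le C_v\bar F$ on $[0,T-t_0]$.

Let $Y=K+Q$ and $z=|K-\tilde K|+|Y-\tilde Y|$. By \eqref{nest} with $v=f$, we have $|Y-\tilde Y|(r)\le C\|E-\tilde E\|+C\int_{t_0}^rz$. Equation \eqref{idle} says that
\begin{equation}\label{Kmin}
K=(Y+p)\wedge(q+g*K).
\end{equation}
Hence $z\le Ce+(g+C)*z$. The function $\varrho=\sum_{n\ge1}(g+C)^{*n}$ is integrable on $[0,T-t_0]$, since $\int_0^\infty e^{-\theta x}(g(x)+C)dx<1$ for large $\theta$. As $z$ is bounded, iteration gives $z\le C(e+\varrho*e)$. Finally, $|Q-\tilde Q|\le z$ and $|B-\tilde B|\le z+g*z$. ~~~\bsq

\medskip
A non-decreasing $\beta$ with $\beta(s)\ge s$ defines the intervals $I(r)=\{s\le r:\beta(s)>r\}$. By Fubini's theorem, \eqref{flow} and \eqref{psi} then give
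\begin{equation}\label{KB}
K(r)=\int_{\{\beta(s)\le r\}}\bar F(\beta(s)-s)\,dE(s),\qquad B(r)=\int_{\{\beta(s)\le r\}}k(s,\beta(s),r)\,dE(s),
\end{equation}
and $\Psi_r(r)=\Phi(r)+B(r)+Q(r)$. Thus $B$ is the content in service among the arrivals after $t_0$.

\medskip
\noindent{\it Proof of Theorem \ref{thm:min}.} For existence, take a partition $(t_j)$ of $[t_0,T]$. On $[t_j,t_{j+1})$, and at $T$ for the last interval, define recursively
\[
\beta(s)=s\vee\inf\{r\in[t_j,T]:\Psi_{t_j}(r)\le1\},\qquad\inf\emptyset=\infty,
\]
with $\Psi$ given by \eqref{psi}. Then $\beta$ is non-decreasing, and \eqref{fcfs} holds up to the error $\max_j(E(t_{j+1})-E(t_j))$. As the mesh tends to zero, a subsequence of these functions $\beta$ converges pointwise by Helly's theorem. Since $k$ is bounded and continuous in $b$ and $r$, the limit satisfies \eqref{fcfs} for $r\ne\beta(t)$, and by continuity for $r=\beta(t)<T$. If $\beta(t)=T$ and $\Psi_t(T)>1$, we reset $\beta(t)=\infty$. This leaves $\Psi$ unchanged and keeps $\beta$ non-decreasing, so it yields a solution.

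Next, for any solution and $q=(1-\Phi)^+$, we claim that
\begin{equation}\label{full}
B(r)\le q(r),\quad\text{with equality if }\beta(r)>r.
\end{equation}
Let $\vs$ be the supremum of $\{s:\beta(s)\le r\}$, or $t_0$ if this set is empty. By \eqref{KB}, $\Psi_\vs(r)=\Phi(r)+B(r)$. If the set is empty, then $B(r)=0$. Otherwise, letting $s\to\vs$ within it gives $\Psi_\vs(r)\le1$. If $\beta(r)>r$, letting $s\to\vs$ within $I(r)$ gives $\Psi_\vs(r)\ge1$. This proves \eqref{full}.

Since $Q(r)=0$ when $\beta(r)=r$, every solution is a $(0,q)$-flow. Lemma \ref{lem:stab} now gives uniqueness of $X$, and the bound in $(ii)$ for $r=t$. If arrivals are stopped at $t$, then keeping $\beta$ on $[t_0,t]$ and setting $\beta(s)=\beta(t)\vee s$ for $s>t$ gives a solution, whose total content on $[t,T]$ is $\Psi_t$. Uniqueness of $\Psi$ and part $(ii)$ follow. The last assertion in $(i)$ is immediate from Definition \ref{def:FM}.

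For $(iii)$, take $t_0=0$ if $Q(0)=0$. Otherwise $V(0)=1$, and we take $t_0=-\chi(0)$. Let $I(r)=[t_0,r]$ for $r<0$ and $I(r)=[r-\chi(r),r]\cap[t_0,r]$ for $r\ge0$. Then \eqref{flow} gives $K=B=0$ before time $0$, and \eqref{old} says that we have a $(0,1-V(r^+))$-flow. By Lemma \ref{lem:stab}, $X$ agrees on $[0,T]$ with the total content of the model $\Psi$ started at $t_0$ from the curve $V(r^+)$. By $(i)$, the curve $\Phi=\Psi_0$ has the required property. It equals $X$ when there are no arrivals after time $0$, which proves the last assertion. ~~~\bsq

\subsection{The fluid model started empty}

From now on, $\sU$ is the set of Borel functions $\la:[0,T]\to[0,\Lambda]$. We write $\Psi^\la$, $X^\la$ and $\beta^\la$ for the model with $t_0=0$ and $\Phi=0$, and omit the superscript when $\la$ is clear. Its total content does not exceed $\Lambda T$.

\begin{lemma}\label{lem:reg}
The following hold with constants uniform in $\la\in\sU$.

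$(i)$ $K$ has a density $\kappa\le\Lambda$. The service rate $\sigma\doteq g*\kappa$ is continuous, and $\sigma(r)\ge c$ if $B(r)=1$. On any interval where $B=1$, $\kappa=\sigma$ a.e.

$(ii)$ $\beta(0)=0$, and $\beta(t)\wedge T$ is determined by $\Psi_t$ and is Lipschitz in $t$. The function $\Psi_t(r)$ is Lipschitz in $(t,r)$.

$(iii)$ If $G\in C^3[0,\infty)$, then $\Psi_t'$ is Lipschitz on $[t,T]$, and $\Psi_t''$ has a version whose supremum norm and total variation are at most $C$.
\end{lemma}

\noindent{\it Proof.} $(i)$ Let $m=\sup_{r\le T-\delta}(K(r+\delta)-K(r))$. Since $\alpha\ge0$, \eqref{Kmin} gives $m\le\Lambda\delta\vee G(T)m$. As $G(T)<1$, we get $m\le\Lambda\delta$. Thus $\sigma$ is the convolution of an integrable and a bounded function, and is continuous. If $B(r)=1$, then $K(r)\ge1$ and $K(r-1/(2\Lambda))\ge1/2$, so $\sigma(r)\ge\frac12\min_{[1/(2\Lambda),T]}g$. Finally, $B'=\kappa-\sigma$.

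$(ii)$ If $\Psi_t(t)=0$, then $\beta(t)=t$. Otherwise $B(t)>0$, so $\Psi_t$ is strictly decreasing and \eqref{fcfs} determines $\beta(t)\wedge T$. For $s<s'$, \eqref{full} gives $B=1$ on the interval $(\beta(s)\vee s',\beta(s')\wedge T)$. On this interval $K$ grows at rate at least $c$, and by \eqref{KB} its total increase is at most $\Lambda(s'-s)$. Hence $\beta\wedge T$ is Lipschitz. Clearly $\Psi_t(r)$ is $\Lambda$-Lipschitz in $t$. If arrivals are stopped at $t$, then \eqref{flow} gives $-\Psi_t'=\alpha+\sigma$ on $(t,T)$, which is bounded.

$(iii)$ Stop arrivals at $t$, and let $\vs(r)=\sup\{s\le t:\beta(s)\le r\}$. As $K$ is continuous, an interval on which $\beta$ has a constant value in $[0,T]$ carries no arrivals. Hence $\vs(\beta(s))=s$ for $dE$-a.e.\ $s$ with $\beta(s)\le T$. Using \eqref{KB}, we obtain, in the sense of distributions on $(t,T)$,
\[
\alpha'(r)=\int_{\vs(r)}^tf'(r-s)\la(s)\,ds-h(r-\vs(r))\kappa(r),\qquad\sigma'=g(0)\kappa+g'*\kappa.
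\]
The functions $\sigma$ and $g'*\kappa$ are Lipschitz, and $\kappa=\sigma\bone_{(t,\beta(t))}$ a.e.\ on $(t,T)$. The integral and $h(r-\vs(r))$ are Lipschitz functions of $(r,\vs(r))$, and $\vs$ is monotone. So all terms are bounded and of bounded variation, uniformly in $\la$ and $t$. ~~~\bsq

\section{Markov models of the $N$-server queue}\label{secMain}

For $\la\in\sU$, let $X^N(t)$ be the number of customers in the $M_t/GI/N+GI$ queue that starts empty and has Poisson arrivals of rate $N\la(t)$.

\begin{definition}\label{def:MM}
A Markov model consists of a finite set $\sS$, an initial distribution, a bounded measurable family of generators $A(t,x)$ on $\sS$, $(t,x)\in[0,T]\times[0,\Lambda]$, and a bounded measurable output function $y(t,z)$. Given $\la\in\sU$, let $Z$ be the Markov chain with generator $A(t,\la(t))$. The model has accuracy $\Delta$ if for every $\la\in\sU$ the processes $X^N$ and $Z$ can be coupled so that
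\[
\EE|X^N(t)-y(t,Z(t))|\le\Delta,\qquad0\le t\le T.
\]
The least size of $\sS$ among the models of accuracy $\Delta$ is denoted by $S(N,\Delta)$.
\end{definition}

The model may depend in any way on $N$, $\Delta$, $F$, $G$, $T$ and $\Lambda$, and need not resemble a queue. The essential requirement is that whatever it remembers about past arrival rates is part of its state. The fluid models in Section \ref{secFluid} have this property.

Let $w^*\doteq\sup\{\beta^\la(s)\wedge T-s:\ \la\in\sU,\ s\le T\}$ be the largest attainable fluid waiting time.

\begin{theorem}\label{thm:pat}
Suppose that $h$ is not constant on $[0,w^*]$ and that $G\in C^3[0,\infty)$. For each $\gamma\in(2/5,1)$ there are $c,C>0$ such that
\[
c\,(N/\Delta)^{1/3}\le\log S(N,\Delta)\le C\,(N/\Delta)^{1/3}\qquad\text{whenever }N^\gamma\le\Delta\le cN.
\]
For $\sqrt N\le\Delta\le cN$, the lower bound holds without the assumption $G\in C^3[0,\infty)$.
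\end{theorem}

\begin{remark}\label{rem:w} $($On the condition on $h$.$)$
Take $\la\equiv\Lambda$ in \eqref{KB} and use $B(T)\le1$. This shows that $w^*>0$ if $\Lambda\int_0^T\bar G(x)dx>1$. That inequality therefore suffices when $F$ is non-exponential and analytic on $(0,\infty)$, for example lognormal or of phase type. In the same way, $w^*\ge w$ if $\Lambda(T-w)\bar F(w)\bar G(T)>1$. Hence every non-exponential $F$ satisfies the condition for suitable $T$ and $\Lambda$.
\end{remark}

For exponential patience times, the relevant object is the map \eqref{e2r}. Applied to $\nu_0(dy)=\bar G(y)u(y)dy$ on $[0,a]$, it is the Hankel operator
\[
\sH_au(x)\doteq\int_0^a\bar G(x+y)u(y)\,dy,\qquad0\le x\le a.
\]
Let $H(a,\delta)$ be the $\delta$-entropy of $\{\sH_au:0\le u\le1\}$.

\begin{theorem}\label{thm:ser}
Suppose that $F$ is exponential. There are $c,C>0$ such that the following hold for $C\sqrt N\le\Delta\le cN$ and $\ep=\Delta/N$.

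$(i)$ $H(T/2,C\sqrt\ep)\le\log S(N,\Delta)\le H(T,c\ep^3)+C\log(1/\ep)$.

$(ii)$ If $G$ is lognormal, then $\log S(N,\Delta)\asymp(\log(1/\ep))^{5/2}$.
\end{theorem}

Recall that $G$ is {\it matrix-exponential} if $\bar G$ is a finite linear combination of functions $x^je^{\theta x}$, with integers $j\ge0$ and complex $\theta$. Phase-type distributions are examples.

\begin{coro}\label{cor:poly}
Let $1/2<\gamma<1$. Then $S(N,N^\gamma)$ grows at most polynomially in $N$ for every $T$ and $\Lambda$ if and only if $F$ is exponential and $G$ is matrix-exponential.
\end{coro}

The proof of Theorem \ref{thm:pat} also bounds the dimension of deterministic models. By a {\it $d$-dimensional fluid model} we mean states $z^\la(t)\in\RR^d$ and outputs $y^\la(t)$, $\la\in\sU$, with two properties. First, for each $t$ the map $\la\mapsto z^\la(t)$ is continuous for the $L^1$ norm. Second, $y^\la$ on $[t,T]$ is determined by $z^\la(t)$ and by $\la$ on $(t,T]$. Any output function of an ordinary differential equation $z'=v(t,z,\la(t))$ with Lipschitz $v$ is an example.

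\begin{coro}\label{cor:dim}
Suppose that $h$ is not constant on $[0,w^*]$. Then every $d$-dimensional fluid model satisfies $\sup_{\la\in\sU}\|y^\la-X^\la\|\ge c(d+1)^{-3}$, with $c>0$ independent of $d$ and of the model.
\end{coro}

\begin{remark} $($On the scope of the results.$)$
The bounds concern a fixed horizon and the worst case over $\sU$. Smooth arrival rates are treated in Remark \ref{rem:smooth}. The upper bounds count states, and we do not claim that the transition rates are easy to compute. Since $S(N,\Delta)$ is non-increasing in $\Delta$, each lower bound also holds at all finer accuracies, but we do not determine the order of $\log S$ outside the stated ranges.
\end{remark}

\section{Three lemmas}\label{secPre}

\subsection{Comparison with the fluid model}

Let $a_1<a_2<\cdots$ be the arrival times in $[0,T]$, and let $NE^N$ be their counting process. Let $\sF_i$ be generated by the whole arrival process, any auxiliary randomness independent of the customers, and the patience and service times of the first $i$ customers. A {\it schedule} is a non-decreasing sequence of $\sF_{i-1}$-measurable times $\beta_i\in[a_i,\infty]$. Under a schedule, customer $i$ starts service at $\beta_i$ unless it has already abandoned, regardless of how many others are in service.

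Let $NQ^\circ(r)$ and $NB^\circ(r)$ be the numbers waiting and in service at $r$. For $t\le r$, let $N\Xi_t(r)$ be the number of customers who arrive by $t$ and are present at $r$. Define
\begin{gather*}
D=B^\circ-(B^\circ+Q^\circ)\wedge1,\\
\Omega(\ell)=\sup\big\{|(\Xi_t-\Psi^\la_t)(r')-(\Xi_t-\Psi^\la_t)(r)|:\ 0\le t\le r\le r'\le(r+\ell)\wedge T\big\}.
\end{gather*}
The actual queue is the schedule in which $\beta_i$ is the first time $r\ge a_i$ at which fewer than $N$ of the customers $1,\dots,i-1$ are present. For this schedule $D=0$.

\begin{lemma}\label{lem:N}
$(i)$ $\sup_{t\le T}\EE|X^N(t)/N-X^\la(t)|\le CN^{-1/2}$.

If $G\in C^3[0,\infty)$, then for every schedule:

$(ii)$ $\EE\,\Omega(\ell)\le C_\delta N^\delta(\ell/N)^{1/2}+C\ell\,\EE\|D\|$ for all $\delta>0$ and $1/N\le\ell\le T$;

$(iii)$ $\sup_{t\le T}\EE|\Xi_t(t)-X^N(t)/N|\le C(\EE\|D\|+1/N)$, where $X^N$ is built from the same customers.
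\end{lemma}

\noindent{\it Proof.} Define $Q$, $B$, $K$ and $\Psi$ by \eqref{flow} and \eqref{psi}, with $E=E^N$, $\beta(a_i)=\beta_i$ and $\Phi=0$. Let $m^Q=Q^\circ-Q$ and $m^B=B^\circ-B$. By \eqref{KB}, each of $Nm^Q(r)$ and $Nm^B(r)$ is a sum over $i$ of an indicator minus its conditional mean given $\sF_{i-1}$. So $m^Q(r)$ and $m^B(r)$ have second moments at most $C/N$. By the definition of $D$, we have a $(p,q)$-flow with
\begin{equation}\label{pq}
p=m^Q+D,\qquad q=1-m^B+D.
\end{equation}
The fluid model is a $(0,1)$-flow with $E^\la(t)=\int_0^t\la$, and $\EE\|E^N-E^\la\|\le CN^{-1/2}$. Taking expectations in Lemma \ref{lem:stab} proves $(i)$.

$(ii)$ Let $Nm_n(r)$ be the sum over $i\le n$ of the conditionally centered indicators that customer $i$ has abandoned by time $r$. The argument below applies equally with service completion in place of abandonment. Since $f$ and $g$ are bounded on $[0,T]$, either event falls in $(r,r']$ with conditional probability at most $C(r'-r)$. The martingale Rosenthal inequality \cite[Theorem 21.1]{Bu} bounds the $j$-th moment of the maximum of a martingale by a constant times the sum of the $(j/2)$-th moment of its predictable variation and the $j$-th moment of its largest increment. Hence, for $j\ge2$,
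\[
\EE\max_n|m_n(r')-m_n(r)|^j\le C_j(\ell/N)^{j/2}\qquad\text{if }|r'-r|\le3\ell.
\]
Sum this over the at most $CN^2$ such pairs in a grid of mesh at most $1/N$, and take $j\ge2/\delta$. Between grid points the counts are monotone, and their scaled conditional means increase by at most $CE^N(T)/N$. Therefore
\begin{equation}\label{osc}
\EE\sup_{n,\ |r'-r|\le\ell}|m_n(r')-m_n(r)|\le C_\delta N^\delta(\ell/N)^{1/2}.
\end{equation}
The function $\Psi_t-\Xi_t$ is the sum of the two versions of $m_n$ at $n=NE^N(t)$, so \eqref{osc} bounds its oscillation.

The customers with $\beta_i\le r$ form an initial segment. So Doob's inequality bounds the centered number of entries into service, uniformly in $r$. Together with \eqref{osc} for $\ell=T$, this gives $\EE(\|m^Q\|+\|m^B\|)\le C_\delta N^{\delta-1/2}$. By \eqref{pq} and Lemma \ref{lem:stab}, the quantity $d=\|E^N-E^\la\|+\|Q-Q^\la\|$ satisfies
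\[
\EE d\le C_\delta N^{\delta-1/2}+C\EE\|D\|.
\]
Let $Q_t$, $\alpha_t$ and $K_t$ be given by \eqref{flow} with arrivals stopped at $t$. By \eqref{nest} with $J=[0,t]$, they differ from their fluid counterparts by at most $Cd$. In both systems, $-\Psi_t'=\alpha_t+g(0)K_t+g'*K_t$ a.e.\ on $(t,T)$. Thus $\Psi_t-\Psi^\la_t$ is $Cd$-Lipschitz, and $(ii)$ follows.

$(iii)$ Use tildes for the actual queue. Let $n(u)$ be the number of customers for which exactly one of $\beta_i$ and $\tilde\beta_i$ exceeds $u$. Since $I(u)$ and $\tilde I(u)$ are nested, $\bar F(T)n(u)\le N|Q(u)-\tilde Q(u)|$. The status of customer $i$ at time $r$ is the same in both systems if $\beta_i,\tilde\beta_i>r$. If $\beta_i,\tilde\beta_i\le r$, it differs with conditional probability at most $C|\beta_i-\tilde\beta_i|$. With $x=\sup_u\EE(|Q-\tilde Q|+|B-\tilde B|)(u)$, orthogonality of martingale increments gives
\[
\EE(m^Q-\tilde m^Q)^2(r)+\EE(m^B-\tilde m^B)^2(r)\le CN^{-2}\,\EE\Big(n(r)+\int_0^rn(u)\,du\Big)\le Cx/N.
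\]
By \eqref{pq} and Lemma \ref{lem:stab}, $x\le C(\sqrt{x/N}+\EE\|D\|)$. Hence $x\le C(\EE\|D\|+1/N)$. Since $\Xi_t(t)=(Q+B+m^Q+m^B)(t)$, this proves $(iii)$. ~~~\bsq

\subsection{Counting states}

\begin{lemma}\label{lem:count}
Let $\|\cdot\|_*$ be a seminorm with $\|x\|_*\le\int_{t_1}^T|x(r)|dr$. Suppose that $\la_1,\dots,\la_m\in\sU$ agree on $(t_1,T]$, that $\EE\|X^N/N-X^{\la_i}\|_*\le\ep'$ under each $\la_i$, and that
\[
\|X^{\la_i}-X^{\la_j}\|_*>2(T\Delta/N+\ep'),\qquad i\ne j.
\]
Then $S(N,\Delta)\ge m$.
\end{lemma}

\noindent{\it Proof.} Take a model of accuracy $\Delta$. For $r\ge t_1$, let $Nx_z(r)$ be its expected output at time $r$ when started in state $z$ at time $t_1$. This function is the same for all $\la_i$. By Jensen's inequality, $\EE\|x_{Z(t_1)}-X^{\la_i}\|_*\le T\Delta/N+\ep'$ under $\la_i$. So some state $z_i$ satisfies $\|x_{z_i}-X^{\la_i}\|_*\le T\Delta/N+\ep'$, and these states are distinct. ~~~\bsq

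\subsection{Constructing Markov chains}

For $\ep\in(0,1/2)$, let $M=2^J\in[\ep^{-2},2\ep^{-2})$ and $\tau_m=mT/M$. A {\it history} of length $m\le M$ is the restriction of an element of $\sU$ to $(0,\tau_m]$. By its drain curve we mean $\Psi_{\tau_m}$. A word in $\{0,\Lambda\}^m$ is identified with the history that equals its $i$-th letter on $(\tau_{i-1},\tau_i]$.

An {\it $\ep$-compression} is a finite set of histories, containing the empty one, together with an update rule. The rule maps a member of length $m<M$ and a letter to a member of length $m+1$. We require that, for every word, the drain curve of the member reached from the empty history is within $\ep$ of the drain curve of the word.

\begin{lemma}\label{lem:chain}
Let $\sS$ be an $\ep$-compression. There are a chain $Z$ on $\sS$, with generator as in Definition \ref{def:MM}, and right-continuous step functions $\hat\Psi(z,\cdot)$, jumping only at the points $\tau_m$, such that
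\[
\EE\sup_{t\le r\le T}|\hat\Psi(Z(t),r)-\Psi^\la_t(r)|\le C\ep,\qquad\la\in\sU.
\]
In particular, $S(N,C(N\ep+\sqrt N))\le|\sS|$.
\end{lemma}

\noindent{\it Proof.} Start from the empty history. At the points of a Poisson process of rate $M/T$, read the letter $\Lambda$ with probability $\la(t)/\Lambda$ and the letter $0$ otherwise, and apply the update rule. Stop after $M$ letters. Let $\hat\la\in\sU$ be the word read by time $T$, padded with zeros, and let $\tau(t)=\tau_m$ when $m$ letters have been read by time $t$. Doob's inequality for the two Poisson processes involved gives
\[
\EE\sup_t|\tau(t)-t|+\EE\sup_t|E^{\hat\la}(\tau(t))-E^\la(t)|\le CM^{-1/2}.
\]
As $E^{\hat\la}$ is $\Lambda$-Lipschitz, $\EE\|E^{\hat\la}-E^\la\|\le C\ep$. For $z$ of length $m$, let $\hat\Psi(z,r)$ be the drain curve of $z$ evaluated at $\tau_m\vee\max\{\tau_i:\tau_i\le r\}$. The first bound follows from Theorem \ref{thm:min}$(ii)$ and Lemma \ref{lem:reg}$(ii)$. For the second, use the output $N\hat\Psi(z,t)$ and Lemma \ref{lem:N}$(i)$. ~~~\bsq

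\section{Proof of Theorem \ref{thm:pat} and Corollary \ref{cor:dim}}\label{secPat}

\subsection{The lower bound}\label{secLower}

We change the arrival times of a portion of the fluid while keeping its entry into service fixed. The change is then visible only in the queue.

Choose $w_0\in(0,w^*)$ with $h'(w_0)\ne0$. Some $\la\in\sU$ and $s$ satisfy $\beta(s)\wedge T-s>w_0$. By Lemma \ref{lem:reg}$(ii)$, there is $s_0<s$ with $b_0\doteq\beta(s_0)=s_0+w_0<T$. Redefine $\la$ to equal $\la_0\doteq\Lambda/2$ after $s_0$, which does not change $b_0$. Since $K$ is continuous, $\beta$ is strictly increasing to the right of $s_0$ as long as it is below $T$.

Take $s_1\in(s_0,b_0)$ so close to $s_0$ that $b_1\doteq\beta(s_1)<T$ and $|h'|\ge|h'(w_0)|/2$ on $[b_0-s_1,b_1-s_0]$. One further smallness condition on $s_1-s_0$ is imposed below. By \eqref{full}, $B=1$ on $[s_0,b_1]$. Let $\vs_0:[b_0,b_1]\to[s_0,s_1]$ be the inverse of $\beta$. By \eqref{KB} and Lemma \ref{lem:reg}$(i)$, it is continuously differentiable, with
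\begin{equation}\label{ode}
\la_0\bar F(r-\vs_0(r))\,\vs_0'(r)=\sigma(r)\ge c.
\end{equation}

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$ and $|\psi''|\le1$. For $n\ge1$, let $\ell=(b_1-b_0)/n$ and $\psi_j(r)=\psi((r-b_0)/\ell-j)$, $0\le j<n$. For $\omega\in[-1,1]^n$, define
\begin{equation}\label{pert}
\vs_\omega=\vs_0+a\ell\sum_j\omega_j\psi_j,\qquad\la_\omega(\vs_\omega(r))=\frac{\sigma(r)}{\bar F(r-\vs_\omega(r))\,\vs_\omega'(r)},\quad b_0<r\le b_1.
\end{equation}
For a small constant $a>0$, independent of $n$ and $\omega$, the function $\vs_\omega$ is an increasing bijection onto $[s_0,s_1]$ and $0<\la_\omega\le\Lambda$. Set $\la_\omega=\la$ on $[0,s_0]$ and $\la_\omega=0$ after $s_1$.

Let $\beta_\omega$ equal $\beta$ on $[0,s_0]$, $\vs_\omega^{-1}$ on $[s_0,s_1]$, and $\infty$ afterwards. By \eqref{KB} and \eqref{pert}, the pair $(\la_\omega,\beta_\omega)$ has the same $K$ and $B$ on $[0,b_1]$ as $(\la,\beta)$. It also has the same $Q$ on $[0,s_0]$. Since $B=1$ on $[s_0,b_1]$, it is a $(0,1)$-flow on $[0,b_1]$. By Lemma \ref{lem:stab},
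\[
X^{\la_\omega}(r)=1+\int_r^{b_1}\sigma(b)\frac{\bar F(r-\vs_\omega(b))}{\bar F(b-\vs_\omega(b))}\,db,\qquad b_0\le r\le b_1.
\]
Differentiating twice, we obtain
\[
\big((X^{\la_\omega})'+\sigma\big)'(r)=\sigma(r)h(r-\vs_\omega(r))-\int_r^{b_1}\sigma(b)\frac{f'(r-\vs_\omega(b))}{\bar F(b-\vs_\omega(b))}\,db.
\]
Let $x=X^{\la_\omega}-X^{\la_{\omega'}}$ and $u=\vs_\omega-\vs_{\omega'}$. By the mean value theorem,
\begin{equation}\label{key}
|x''(r)-\mu(r)u(r)|\le C_1\|u\|_1,\qquad b_0\le r\le b_1,
\end{equation}
where $\mu$ has constant sign and $|\mu|\ge\mu_0>0$. The constants $\mu_0$ and $C_1$ do not depend on $s_1$, so we may assume that $C_1(b_1-b_0)\le\mu_0/2$. As $u$ has compact support in $(b_0,b_1)$,
\[
\Big|\int xu''\Big|=\Big|\int x''u\Big|\ge\mu_0\|u\|_2^2-C_1\|u\|_1^2\ge\frac{\mu_0}2\|u\|_2^2=c\ell^3\sum_j(\omega_j-\omega_j')^2.
\]

Define $\|x\|_*=\ell^2\sum_j|\int x\psi_j''|$. This seminorm is at most $\int_{s_1}^T|x|$, and $|\int xu''|\le2a\|x\|_*/\ell$. By the Gilbert--Varshamov bound, $\{0,1\}^n$ contains at least $e^{n/8}$ vectors, any two of which differ in at least $n/4$ coordinates. For any two of them,
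\begin{equation}\label{sep}
\|X^{\la_\omega}-X^{\la_{\omega'}}\|_*\ge c\ell^4n\ge cn^{-3}.
\end{equation}

Let $\ep=\Delta/N$ and $n=\lfloor c_1\ep^{-1/3}\rfloor$. We apply Lemma \ref{lem:count} with $t_1=s_1$. If $\Delta\ge\sqrt N$, Lemma \ref{lem:N}$(i)$ allows $\ep'=C\ep$. Suppose instead that $N^\gamma\le\Delta<\sqrt N$ and $G\in C^3$. On $[s_1,T]$ we have $X^N/N=\Xi_{s_1}$ and $X^{\la_\omega}=\Psi^{\la_\omega}_{s_1}$. Since $\int\psi_j''=0$, it follows that $\|X^N/N-X^{\la_\omega}\|_*\le T\Omega(\ell)$. Because $5(1-\gamma)/3<1$, for small $\delta>0$,
\begin{equation}\label{twofifths}
N^\delta\big(\ep^{1/3}\log N/N\big)^{1/2}=o(\ep)\quad\text{as }N\to\infty,\text{ uniformly in }\ep\ge cN^{\gamma-1}.
\end{equation}
So Lemma \ref{lem:N}$(ii)$ allows $\ep'=\ep$ for large $N$. In both cases \eqref{sep} gives $S(N,\Delta)\ge e^{n/8}$ once $c_1$ is small. Finally, taking $c$ small in the condition $\Delta\le cN$ ensures that $n\ge1$ and that $N$ is large. This proves the lower bound. ~~~\bsq

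\medskip
\noindent{\it Proof of Corollary \ref{cor:dim}.} Take $n=d+1$. The map $\omega\mapsto z^{\la_\omega}(s_1)$ is continuous. By the Borsuk--Ulam theorem, it takes the same value at two points $\omega$ and $\omega'=-\omega$ on the boundary of $[-1,1]^n$. The two outputs then agree on $[s_1,T]$. Choose $j$ with $|\omega_j|=1$. By \eqref{key} and $\|\psi\|_1\le\|\psi\|_2$,
\[
\frac1\ell\sup_{[b_0,b_1]}|x|\ge\Big|\int x''\psi_j\Big|\ge2a\ell^2\big(\mu_0\|\psi\|_2^2-C_1(b_1-b_0)\|\psi\|_1^2\big)\ge c\ell^2.
\]
So one of the two outputs has an error of at least $c\ell^3/2$. ~~~\bsq

\begin{remark}\label{rem:smooth} $($Smooth arrival rates.$)$
Stretched-exponential growth persists for smooth arrival rates. Suppose that $F,G\in C^\infty[0,\infty)$ and that $s_0$ and $b_0$ can be chosen as above for a constant rate $\la_0\in(0,\Lambda)$. Then $\sigma$ is smooth on $[b_0,b_1]$, since it solves a linear Volterra equation with smooth data there, and $\vs_0$ is smooth by \eqref{ode}. For an integer $j\ge1$, replace $a\ell$ by $a\ell^{1+j}$ in \eqref{pert}, and set $\la_\omega=\la_0$ after $s_1$. The later arrivals add the same term to every $X^{\la_\omega}$ on $[b_0,b_1]$. The $C^j$ norm of $\la_\omega-\la_0$ is at most $Ca$, and \eqref{sep} holds with $n^{-3-j}$. Hence, for $\sqrt N\le\Delta\le cN$, a model that is accurate only on a fixed $C^j$-neighborhood of $\la_0$ still needs $\exp(c(N/\Delta)^{1/(3+j)})$ states.
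\end{remark}

\subsection{The upper bound}

Throughout this section $G\in C^3[0,\infty)$. Birman and Solomjak \cite{BS} proved that the unit ball of the Sobolev space $W^{3,1}(0,1)$ has $\delta$-entropy at most $C\delta^{-1/3}$ in the supremum norm. We use the following consequence. Consider the functions $v$ on an interval of length at most $C\ell$ such that $v'$ is Lipschitz and $\|v\|$, $\|v'\|$, $\|v''\|$ and the total variation of $v''$ are at most $C$. For $\delta\le1/2$, their $\delta$-entropy is at most
\begin{equation}\label{ent}
C\big(\ell^{2/3}\delta^{-1/3}+\log(1/\delta)\big).
\end{equation}
To see this, subtract the quadratic Taylor polynomial at the left endpoint, whose coefficients account for the logarithm, and rescale to $(0,1)$. By mollification, the remainder is a uniform limit of functions with $W^{3,1}$ norm at most $C\ell^2$.

\begin{lemma}\label{lem:block}
Fix $\la$ on $[0,t]$, and let $t'=t+\ell\le T$. As $\la$ varies on $(t,t']$, the set of drain curves $\Psi_{t'}$ has $\delta$-entropy bounded as in \eqref{ent}.
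\end{lemma}

\noindent{\it Proof.} Stop arrivals at $t'$. By Lemma \ref{lem:reg}$(ii)$, the number $b=\beta(t)\wedge T$ is fixed, and $\beta(t')\wedge T\le b'\doteq(b+C\ell)\wedge T$. It suffices to bound the entropy on each of three ranges of $r$. On $[b\vee t',b']$, apply Lemma \ref{lem:reg}$(iii)$ and \eqref{ent}. On the other two ranges,
\[
\Psi_{t'}(r)-\Psi_t(r)=\begin{cases}\int_t^{t'}\bar F(r-s)\la(s)\,ds,&t'\le r<b,\\[1mm]\int_b^{b'}\bar G(r-s)\kappa(s)\,ds,&b'<r\le T.\end{cases}
\]
Let $v$ be the threefold integral of $\la$ starting from $t$. Three integrations by parts show that the first expression is a Lipschitz function of $v'(t')$, $v''(t')$ and $v\in C[t,t']$. The two numbers contribute $C\log(1/\delta)$ to the entropy, and \eqref{ent} applies to $v$. The second expression is handled in the same way, because $0\le\kappa\le\Lambda$. ~~~\bsq

\begin{lemma}\label{lem:comp}
For every $\ep\in(0,1/2)$ there is an $\ep$-compression with at most $\exp(C\ep^{-1/3})$ members.
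\end{lemma}

\noindent{\it Proof.} Let $\delta_j=c_2\ep2^{-3j/2}$ for $0\le j\le J$. Consider a dyadic subinterval $I$ of $(0,T]$ of length $2^{-j}T$, and a history ending at the left endpoint of $I$. By Lemma \ref{lem:block}, we can fix a list of continuations over $I$ such that every continuation has its drain curve within $\delta_j$ of that of a listed one. The list has at most $L_j$ entries, where
\[
\log L_j\le C\big(2^{-j/6}\ep^{-1/3}+\log(1/\ep)\big).
\]

The binary expansion of $m$ splits $(0,\tau_m]$ into dyadic intervals of strictly decreasing lengths. The members of length $m$ are the histories obtained by choosing a listed continuation on each of these intervals in turn. There are at most $(M+1)\prod_jL_j\le\exp(C\ep^{-1/3})$ members in all, since $J\le C\log(1/\ep)$.

To update a member of length $m$, first append the new letter. Then take the last interval $I$ in the splitting of $(0,\tau_{m+1}]$, and replace the part of the history on $I$ by a listed continuation. If $I$ has length $2^{-j}T$, we choose it so that the drain curve changes by at most $\delta_j$. The intervals before $I$ also begin the splitting of $(0,\tau_m]$, so the result is a member.

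Now fix a word of length $m$. Let $\la^i$ be the member reached after $i$ letters, followed by the remaining $m-i$ letters. Then $\la^0$ is the word and $\la^m$ is the final member. The histories $\la^{i-1}$ and $\la^i$ agree after $\tau_i$, and their drain curves at $\tau_i$ differ by at most the $\delta_j$ used in step $i$. By Theorem \ref{thm:min}$(i)$--$(ii)$, their drain curves at $\tau_m$ differ by at most $C\delta_j$. Each level $j$ is used at most $2^j$ times. So the total error is at most $C\sum_j2^j\delta_j$, which is at most $\ep$ for small $c_2$. ~~~\bsq

\medskip
Let $\ep=c_3\Delta/N$ with $c_3$ small. Lemmas \ref{lem:chain} and \ref{lem:comp} prove the upper bound when $\Delta\ge C\sqrt N$. It remains to treat $N^\gamma\le\Delta<C\sqrt N$, and we may assume that $N$ is large. In this range we simulate the customers, record their departure times on a coarse grid, and use the fluid drain curve to interpolate.

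Let $Z$ and $\hat\Psi$ be given by Lemmas \ref{lem:chain} and \ref{lem:comp}, with $Z$ independent of the customers. Let $n=\lceil\ep^{-1/3}/\log N\rceil$ and $\ell=T/n$. For $r<T$ let $r^\sharp$ be the first multiple of $\ell$ greater than $r$, and let $T^\sharp=T$. We define a schedule recursively, with $\beta_0=0$, by
\begin{gather*}
\hat\Xi_t(r)=\Xi_t(r^\sharp)+\hat\Psi(Z(t),r)-\hat\Psi(Z(t),r^\sharp),\\
\beta_i=\beta_{i-1}\vee\hat\beta_i,\qquad\hat\beta_i=\inf\{r\in[a_i,T]:\hat\Xi_{a_i-}(r)<1\}.
\end{gather*}
Let $\rho=\sup_{t\le r\le T}|\hat\Xi_t(r)-\Xi_t(r)|$. We claim that
\begin{equation}\label{defect}
\|D\|\le\rho+1/N.
\end{equation}
Fix $r$, and let $i$ be the last index with $\beta_i\le r$. Then $NB^\circ(r)$ is the number of the first $i$ customers present at $r$. If $i\ge1$, then $\hat\beta_i\le r$, and so
\[
B^\circ(r)\le\Xi_{a_i-}(\hat\beta_i)+1/N\le1+\rho+1/N.
\]
If $Q^\circ(r)>0$, then $a_{i+1}\le r<\beta_{i+1}=\hat\beta_{i+1}$, and so $B^\circ(r)=\Xi_{a_{i+1}-}(r)\ge1-\rho$. These two bounds prove \eqref{defect}.

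By the definition of $\hat\Xi$, Lemma \ref{lem:chain}, Lemma \ref{lem:N}$(ii)$ and \eqref{defect},
\[
\EE\rho\le C\ep+\EE\,\Omega(\ell)\le C\ep+C_\delta N^\delta(\ell/N)^{1/2}+C\ell(\EE\rho+1/N).
\]
Here $\EE\rho<\infty$ and $\ell\le T\ep^{1/3}\log N\to0$. So \eqref{twofifths} gives $\EE\rho\le C\ep$. By Lemma \ref{lem:N}$(iii)$,
\[
\sup_{t\le T}\EE|N\hat\Xi_t(t)-X^N(t)|\le CN\ep\le\Delta/2.
\]

It remains to realize $N\hat\Xi_t(t)$ as the output of a Markov model. Its state consists of $Z(t)$, the latest $\beta_i$, and $n$ counters. The $j$-th counter is the number of customers so far whose departure time exceeds $j\ell$. Each $\beta_i$ is either infinite, or one of the at most $M+n$ possible jump points of $\hat\Xi$, or an arrival time that has already passed. In the last case it has no effect on later customers and is stored as $0$.

At rate $N\la(t)$ the model computes $\beta_i$ from $t$ and its state, samples a patience time and a service time, and updates the counters. If a counter would exceed $N^2$, the model moves to an absorbing state with output $0$. As the number of arrivals is Poisson with mean at most $N\Lambda T$, this adds $o(1)$ to the error. The logarithm of the number of states is at most
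\[
C\ep^{-1/3}+n\log(N^2+1)+\log(M+n+3)\le C\ep^{-1/3}.
\]
This completes the proof of Theorem \ref{thm:pat}. ~~~\bsq

\section{Proof of Theorem \ref{thm:ser} and Corollary \ref{cor:poly}}\label{secSer}

\noindent{\it Proof of Theorem \ref{thm:ser}$(i)$.} Let $a=T/2$ and $\la_1=\Lambda\wedge a^{-1}$. For $0\le u\le1$, take $\la(s)=\la_1u(a-s)$ on $[0,a]$ and $\la=0$ afterwards. The total input is at most one, so $\beta(s)=s$ satisfies \eqref{fcfs}, and $X^\la(a+x)=\la_1\sH_au(x)$. The functions $\sH_au$ are $1$-Lipschitz with values in $[0,a]$. Hence two of them at supremum distance at least $\delta/2$ are at $L^1$ distance at least $c\delta^2$. A maximal $\delta/2$-separated family of them has at least $e^{H(a,\delta)}$ elements. Lemma \ref{lem:count}, with $t_1=a$, the $L^1$ norm and $\delta=C\sqrt\ep$, and Lemma \ref{lem:N}$(i)$ give the lower bound.

For the upper bound, let $h\equiv\theta$, so that $\alpha=\theta Q$. Stop arrivals at $t$, and put $V_t(x)=\int_0^t\bar G(x+y)\kappa(t-y)dy$. By Lemma \ref{lem:reg}$(i)$, $V_t=\Lambda\sH_Tu$ for some $0\le u\le1$. On $[t,T]$, the functions $K^t=K-K(t)$ and $Y^t=K^t+Q$ satisfy
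\[
Y^t(r)=Q(t)-\theta\int_t^r(Y^t-K^t)(s)\,ds,\qquad K^t=Y^t\wedge\big(1-V_t(\cdot-t)+g*K^t\big),
\]
and $\Psi_t=V_t(\cdot-t)+Y^t-g*K^t$. The iteration in the proof of Lemma \ref{lem:stab} shows that $\Psi_t$ is a Lipschitz function of $(Q(t),V_t)$. Thus the set of all drain curves at time $t$ has $\delta$-entropy at most $H(T,c\delta)+C\log(1/\delta)$.

For each $m\le M$, take a cover of this set at $t=\tau_m$, and choose one history for each of its pieces. Update by appending the letter and passing to a chosen history whose drain curve is within $\delta$. As in the proof of Lemma \ref{lem:comp}, the total error is at most $CM\delta$. So $\delta=c\ep^3$ gives an $\ep$-compression. Lemma \ref{lem:chain}, applied with a small multiple of $\ep$, completes the proof. ~~~\bsq

\medskip
\noindent{\it Proof of Corollary \ref{cor:poly}.} If $G$ is matrix-exponential, then $\sH_T$ has finite rank and $H(T,\delta)=O(\log(1/\delta))$. So the ``if'' part follows from Theorem \ref{thm:ser}$(i)$.

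Conversely, suppose that the growth is polynomial for all $T$ and $\Lambda$. By Theorem \ref{thm:pat} and Remark \ref{rem:w}, $F$ is exponential. By Theorem \ref{thm:ser}$(i)$, $H(a,\delta)=O(\log(1/\delta))$ for every $a$. A convex set of dimension at least $d$ has $\delta$-entropy at least $d\log(1/\delta)-O(1)$. Hence $\sH_a$ has some finite rank $d$.

The rest is the classical argument for Kronecker's theorem. Let $u$ be smooth with compact support in $(0,a)$. The functions $\sH_au^{(j)}=(-1)^j(\sH_au)^{(j)}$, $0\le j\le d$, satisfy a linear relation whose coefficient vector has norm one. Let $u$ run through an approximate identity at $0$, and pass to a subsequence along which these vectors converge. In the limit, $\bar G$ solves a nontrivial linear differential equation with constant coefficients, in the sense of distributions on $(0,a)$. So it is an exponential polynomial there. By analyticity, this exponential polynomial is the same for all $a$. ~~~\bsq

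\medskip
Part $(ii)$ of Theorem \ref{thm:ser} follows from part $(i)$ and the next lemma.

\begin{lemma}\label{lem:logn}
If $G$ is lognormal, then for every $a>0$, $H(a,\delta)\asymp(\log(1/\delta))^{5/2}$ as $\delta\to0$.
\end{lemma}

\noindent{\it Proof.} After a change of the time unit, the logarithm of the service time has the $N(0,\tau^2)$ density $\phi$. Let $L$ be a large integer.

{\it Upper bound.} The function $\bar G$ extends to a bounded analytic function on $\{\mathrm{Re}\,z>0\}$, because the normal distribution function is bounded on horizontal strips. Choose $y_0=e^{-C\sqrt L}$ with $G(4y_0)\le e^{-L}$. Cover $[0,a]$ by $[0,y_0]$ and $O(\sqrt L)$ intervals $[2^iy_0,2^{i+1}y_0]$, $i\ge0$.

For $0\le u\le1$, the function $\sH_au$ is analytic and bounded by $C$ on $\{\mathrm{Re}\,z>0\}$. On $[0,y_0]$ it is within $e^{-L}$ of
\[
\int_0^{3y_0}u(y)\,dy+\int_{3y_0}^a\bar G(x+y)u(y)\,dy,
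\]
which is analytic and bounded by $C$ on $\{\mathrm{Re}\,z>-3y_0\}$. When any of the intervals is rescaled to $[-1,1]$, the corresponding function is thus bounded and analytic on the disc of radius $3$. It is within $Ce^{-L}$ of its Taylor polynomial of degree $L$, whose coefficients are bounded. Rounding them to multiples of $e^{-L}/L$ costs entropy $CL^2$ per interval. Hence $H(a,Ce^{-L})\le CL^{5/2}$.

{\it A signed mixture representation.} We use Stieltjes' classical perturbation of the lognormal density. Let
\[
\vartheta(v)=\pi^{-1}e^{\pi^2/(2\tau^2)}\phi(v)\sin(\pi v/\tau^2),\qquad m(x)=\int_\RR\exp(-e^v)\,\vartheta(x-v)\,dv.
\]
A Gaussian integral gives $\int e^{-sv}\vartheta(v)dv=-\pi^{-1}\sin(\pi s)e^{\tau^2s^2/2}$, which vanishes at all integers $s$. So Taylor's formula for $e^{-y}$ gives $|m(x)|\le C_ne^{nx}$ for every $n$. The bound $e^{-y}\le n!\,y^{-n}$ gives $|m(x)|\le C_ne^{-nx}$. For $\mathrm{Re}\,s<0$, the reflection formula yields
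\[
\int_\RR e^{-sx}m(x)\,dx=-\Gamma(-s)\frac{\sin(\pi s)}\pi e^{\tau^2s^2/2}=\frac{e^{\tau^2s^2/2}}{\Gamma(1+s)}.
\]
The first and last expressions are entire, so they agree for all $s$. It follows that
\begin{equation}\label{mix}
\bar G(y)=\int_\RR\exp(-ye^x)\,m(x)\,dx,\qquad y>0,
\end{equation}
since both sides have the Mellin transform $e^{\tau^2s^2/2}/s$ for $\mathrm{Re}\,s>0$.

The weight $v\mapsto\exp(-e^v)\phi(x-v)$ is log-concave, with mode $v_x$ determined by $x-v_x=\tau^2e^{v_x}$. As $x\to\infty$, we have $v_x\to\infty$ and $dv_x/dx\to0$. The second derivative of minus the logarithm of the weight is at least $e^{v_x-1}$ on $[v_x-1,v_x+1]$. Therefore the normalized weight concentrates at $v_x$, and
\[
m(x)=W(x)\big(\sin(\pi(x-v_x)/\tau^2)+o(1)\big),\qquad W(x)\ge ce^{-x^2/(2\tau^2)}.
\]
The bound on $W$ comes from integrating the weight over $0\le v\le1$. Let $\eta=\tau^2/4$. For large $L$ there are then $n=\lfloor c\sqrt L\rfloor$ points $x_j\in[\sqrt L,2\sqrt L]$ such that the intervals $I_j=[x_j-\eta,x_j+\eta]$ are disjoint and $m\ge e^{-C_1L}$ on each of them.

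{\it Lower bound.} We construct a space of dimension $nL$ on which $\sH_a$ is bounded below by $e^{-CL}$. Let $A\ge2$ be an integer with $A^{-1/2}\le\tanh(\eta/2)$, to be fixed below. Let $P_1,\dots,P_n$ be real polynomials of degree less than $L$, and let $|P|$ be the largest modulus of their coefficients. Put $p_j=e^{x_j}$, and define $u=\sum_ju_j$ on $[0,\infty)$ through the Laplace transforms
\[
\hat u_j(e^x)=(1-\zeta_j^2)^{AL}P_j(\zeta_j),\qquad\zeta_j=\tanh\frac{x-x_j}2=1-\frac{2p_j}{e^x+p_j}.
\]
Expanding in powers of $p_j/(e^x+p_j)$ shows that $u_j$ is a linear combination of Erlang densities with rate $p_j$ and orders between $1$ and $3AL$. The moduli of the coefficients sum to at most $L8^{AL}3^L|P|$. Each of these densities is at most $p_j$ and has mass at most $2^{3AL}e^{-ap_j/2}$ beyond $a$. Thus, with $C_2$ depending on $A$,
\begin{equation}\label{ubound}
\|u\|+\|u\|_1\le e^{C_2L}|P|,\qquad\int_a^\infty|u(y)|\,dy\le\exp\big(C_2L-ae^{\sqrt L}/2\big)|P|.
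\end{equation}

Suppose that $|P|=1$, and that $P_j$ has a coefficient of modulus one. The coefficients of a polynomial of degree less than $L$ are at most $C^L$ times its $L^2[-1,1]$ norm, as one sees from its Legendre expansion. The range $|\zeta_j|\le A^{-1/2}$ lies in $I_j$, and on it $(1-\zeta_j^2)^{AL}\ge4^{-L}$. Since $dx/d\zeta_j\ge1$, rescaling this range to $[-1,1]$ gives
\[
\int_{I_j}\hat u_j(e^x)^2\,dx\ge16^{-L}\int_{|\zeta|\le A^{-1/2}}P_j(\zeta)^2\,d\zeta\ge(C_3A)^{-L},
\]
with an absolute constant $C_3$. For every $x$, the sum of $|\hat u_i(e^x)|$ over those $i$ with $x\notin I_i$ is at most $\xi\doteq nL\cosh(\eta/2)^{-2AL}$. Hence $\hat u^2\ge\hat u_j^2/2-\xi^2$ on $I_j$, and $\hat u^2\le\xi^2$ outside all the intervals. On the other intervals, $m>0$. By \eqref{mix},
\[
\int_0^\infty\!\!\int_0^\infty\bar G(y+y')u(y)u(y')\,dy\,dy'=\int_\RR\hat u(e^x)^2m(x)\,dx\ge\tfrac12e^{-C_1L}(C_3A)^{-L}-\xi^2\|m\|_1.
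\]
Fix $A$ so that $4A\log\cosh(\eta/2)>C_1+\log(C_3A)+1$. For large $L$, the right side is then at least $e^{-CL}$. The left side is at most $\|u\|_1(\|\sH_au\|+2\int_a^\infty|u|)$. By \eqref{ubound} and homogeneity,
\[
\|\sH_au\|\ge e^{-CL}|P|\qquad\text{for all }P_1,\dots,P_n.
\]
Now let each of the $nL$ coefficients range over the multiples of $\frac12e^{-(C_2+1)L}$ in $[0,\frac12e^{-C_2L}]$. By \eqref{ubound}, this gives at least $e^{nL^2}$ functions $\frac12+u$ with values in $[0,1]$. Their images under $\sH_a$ are pairwise more than $e^{-CL}$ apart. Hence $H(a,e^{-CL})\ge cL^{5/2}$. As $H(a,\delta)$ is monotone in $\delta$, the lemma is proved. ~~~\bsq

\end{document}
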